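# Limits of data transformation: Two obstructions to describing transcendental functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The data transformation method of Phan and Witten describes a function by a sequence of transformations that reduces it to a recognizable pattern. It has no trigonometric primitive, yet it describes $\sin x$. We ask which oscillations, and which solutions of simple differential equations, it can describe exactly. We prove two necessary conditions, both valid even if factoring may use any center and the pattern may be any algebraic relation. The first says that the linearized differential equation of an expressible transcendental function factors into derivatives and multiplications over the function's own differential field. It excludes $\sin(e^x)$, $\sin(\sin x)$, $\cos\sqrt{x}$ and Dawson's integral. The second, for real descriptions, restricts the relations between a function's angles. It excludes $\sin x+\sin(\sqrt2\,x)$. For the enlarged language we obtain three exact answers. With complex parameters, we classify the expressible transcendental solutions of Riccati equations over $\mathbb C(x)$. With real parameters, a finite sum of sinusoids is expressible exactly when it is periodic, and three is the largest order for which all solutions of all homogeneous linear equations with constant coefficients are expressible.

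**Keywords:** Function discovery, data transformation, differential algebra

## 1 Introduction

The discovery system LINUS [10, 11], which develops an idea of Wong [15], searches for a way to transform an unknown function into a simple one. Its description language $\mathcal L$ has five transformations: function inverse, reciprocal, logarithm, differentiation and factoring. Phan and Witten show that $\mathcal L$ contains many transcendental functions. These include the sine, which enters indirectly because its inverse has an algebraic derivative.

This paper asks how far such indirect descriptions reach. Can the method describe two tones at once, or one tone whose frequency grows exponentially? Differentiation and inversion can be interleaved without limit, so no finite search can show that a description is missing. Nor does the classical theory of solvability in finite terms decide the matter, since the functions in question are elementary.

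Our results are: (1) A necessary condition for expressibility, derived from the way small errors pass through a transformation sequence; (2) A second condition, for real descriptions, on the angles that a function involves; and (3) Exact answers for Riccati equations, sums of sinusoids, and the order of constant-coefficient equations. The negative results apply to $\mathcal L$ as originally defined. The positive halves of (3) use the enlargements of $\mathcal L$ defined below. All results concern exact descriptions, as opposed to agreement within a tolerance.

Section 2 defines the languages and attaches a field to each description. Sections 3 and 4 present the two obstructions and their consequences, and Section 5 summarizes. Proofs are collected in the Appendix.

## 2 Descriptions and their fields

### 2.1 The description languages

All functions are analytic, possibly complex-valued, on an interval of the $x$-axis. The interval may be shrunk whenever convenient, as it is by data splitting in LINUS. A prime or $\partial$ denotes $d/dx$. We call $f$ *transcendental* if it is transcendental over $\mathbb C(x)$.

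The transformations act on pairs $(u,v)$ of functions with $u$ non-constant, as shown in Table 1. Here $Inv$ requires $v$ to be non-constant, while $R$ and $L$ require $v\ne0$. The last column is used in Section 3.

| Transformation | Image of $(u,v)$ | First-order image of an error $\eta$ in $v$ |
|---|---|---|
| $Inv$ | $(v,u)$ | $-\eta/(dv/du)$ |
| $R$ | $(u,1/v)$ | $-\eta/v^2$ |
| $L_c$ | $(u,\log(cv))$ | $\eta/v$ |
| $D$ | $(u,dv/du)$ | $d\eta/du$ |
| $F_{(a,b)}$ | $(u,(v-b)/(u-a))$ | $\eta/(u-a)$ |

Table 1: The transformations and their effect on errors

A *description* of $f$ is a finite sequence of transformations that takes $(x,f)$ to a pair satisfying $P(u,v)=0$, where the *pattern* $P$ is a non-zero polynomial. We write $f\in\mathcal L_{\mathbb C}$ if $f$ has a description with complex parameters. We write $f\in\mathcal L_{\mathbb R}$ if it has one in which all parameters and all pairs are real.

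The original language is more restrictive in two ways. It requires the center $(a,b)$ of $F$ to lie on the current graph, and it allows only constant, quadratic or rational patterns. Thus
$$\mathcal L\subseteq\mathcal L_{\mathbb R}\subseteq\mathcal L_{\mathbb C}.$$
Every algebraic function belongs to $\mathcal L_{\mathbb C}$ by definition, so our obstructions cannot be removed by a better algebraic pattern matcher.

### 2.2 The field of a description

Let $K_f=\mathbb C(x,f,f',f'',\dots)$. Given a description of $f$, let $W$ be the field generated over $\mathbb C$ by all the pairs that occur in it. Let $t$ be the first component of the final pair, and write $\dot g=dg/dt$. Reading the description backwards and then forwards gives two views of $W$.

**Proposition 1** *For any description of $f$:*

1. *There is a chain $W_0\subseteq\cdots\subseteq W_q=W$ of fields closed under $d/dt$, where $W_0$ is a finite extension of $\mathbb C(t)$ and $W_j=W_{j-1}(s_j)$, with $\dot s_j$ or $\dot s_j/s_j$ in $W_{j-1}$. For a real description, $t$ and the $s_j$ are real.*
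2. *$W=K_f(\ell_1,\dots,\ell_m)$, where $\ell_j'\in K_f(\ell_1,\dots,\ell_{j-1})$ for each $j$.*

#### An illustration

The sequence $R\circ D\circ Inv$ takes $(x,f)$ to $(f,f')$. For $f=\sin x$, this pair matches $u^2+v^2-1$. Here $t=\sin x$, $W_0=\mathbb C(\sin x,\cos x)$ and $W_1=W_0(x)$, with $\dot x=1/\cos x$. The description treats the sine as the independent variable and recovers $x$ from it by an integration.

#### Relation to earlier work

The propositions of [11] construct descriptions and identify the functions represented by two special forms of sequence. We know of no published theorem excluding an elementary function from the full language.

Part 1 of Proposition 1 says that the graph of $f$ has a Liouvillian parametrization. The study of such towers goes back to Liouville and Ritt [12], and Jaoui and Kirby [5] have recently treated functions defined implicitly by elementary equations. Singer's theorem [14] and its extensions [8] characterize equations with Liouvillian first integrals. These theories regard all of our counterexamples as solvable. The extra information here comes from part 2, which controls how much larger $W$ can be than $K_f$.

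Using a linearized equation as an obstruction is the idea of Morales-Ruiz and Ramis [9]; see also Casale and Weil [2]. Their criteria constrain the identity component of a Galois group. Ours must also detect finite groups, because a single sign change is what excludes $\sin(e^x)$.

The closest results to Section 4 are those of Gel'fond and Khovanskii [4] and Crespo and Hajto [3], which imply that $\sin x$ lies in no real Liouvillian tower over $\mathbb R(x)$. We must allow a tower over an unknown variable $t$, and then the sine does occur. Our use of differentials and residues follows Ax [1] and Rosenlicht [13].

## 3 The first obstruction: Propagation of error

### 3.1 The error operator

Suppose that $f$ is transcendental and satisfies an algebraic differential equation. Let
$$Q(f,f',\dots,f^{(n)})=0,\qquad Q\in\mathbb C(x)[Y_0,\dots,Y_n],$$
be an irreducible one of least order. Its linearization along $f$ is the *error operator*
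$$\Lambda_f=\sum_{j=0}^n\frac{\partial Q}{\partial Y_j}(f,\dots,f^{(n)})\,\partial^j .$$
It has order $n\geq 1$ and is determined by $f$ up to a factor in $\mathbb C(x)$.

The last column of Table 1 is a first-order version of the error analysis in [11]. It shows that each transformation either multiplies an error by a function or differentiates it. A whole sequence therefore acts by alternating these two operations. The resulting operator depends on the sequence, may involve logarithms, and may have order larger than $n$. Nevertheless, its factored form passes down to $\Lambda_f$.

**Proposition 2** *If $f\in\mathcal L_{\mathbb C}$ is transcendental, then it satisfies an algebraic differential equation, and*
$$\Lambda_f=a_n\,\partial\,a_{n-1}\,\partial\cdots a_1\,\partial\,a_0$$
*for some non-zero $a_0,\dots,a_n\in K_f$. In particular, any non-zero solution of $\Lambda_f\eta=0$ with $\eta'/\eta\in K_f$ belongs to $K_f$.*

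This condition refers only to $f$, so one calculation can rule out descriptions of every length.

### 3.2 Sines of simple functions

A small shift in the phase of $\sin g$ produces an error proportional to $\cos g$. The square of this error lies in $K_f$, but the error itself need not.

**Proposition 3** *Let $G$ be the differential field generated over $\mathbb C$ by $x$ and $(g')^2$. If $g'\notin G$ and $e^{ig}$ is transcendental over $G$, then $\sin g\notin\mathcal L_{\mathbb C}$. In particular,*
$$\sin(e^x),\qquad \sin(\sin x),\qquad \cos\sqrt x$$
*are not in $\mathcal L_{\mathbb C}$.*

Each of these is a composition of two members of $\mathcal L$.

### 3.3 Riccati and linear equations

For Riccati equations, the necessary condition is also sufficient.

**Proposition 4** *Let $f$ be a transcendental solution of $y'=r_0+r_1y+r_2y^2$, where $r_0,r_1,r_2\in\mathbb C(x)$. The following are equivalent:*

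1. *$f\in\mathcal L_{\mathbb C}$;*
2. *$\Lambda_f\eta=0$ has a non-zero solution in $K_f$;*
3. *There is a function $w=(\alpha f+\beta)/(\gamma f+\delta)$, with $\alpha,\beta,\gamma,\delta\in\mathbb C(x)$ and $\alpha\delta\neq\beta\gamma$, such that $w'$ or $w'/w$ is rational.*

*When $r_2=0$, these hold exactly when the equation has a rational solution or $\eta'=r_1\eta$ has a non-zero rational solution.*

For example, Dawson's integral $e^{-x^2}\int_0^xe^{s^2}ds$ satisfies $y'=1-2xy$. This equation has no rational solution, since a solution can have no pole and a comparison of degrees excludes polynomials. Its solutions are therefore transcendental entire functions. The homogeneous solution $e^{-x^2}$ is not rational either, so Dawson's integral is inexpressible. By contrast, $D\circ L\circ D$ reduces the error function to a line.

Similarly, the solutions of $(1-x^2)y'=1+xy$ are $(\arcsin x+c)/\sqrt{1-x^2}$. None is rational, and neither is $1/\sqrt{1-x^2}$. Hence none is in $\mathcal L_{\mathbb C}$.

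#### Remarks

A single transformation can destroy expressibility. The function $\arcsin x$ is in $\mathcal L$, but applying $L$ gives $\log\arcsin x$, the inverse of $\sin(e^x)$. By Proposition 3, no continuation of that sequence can succeed. The search space of LINUS thus has permanent dead ends one step away from a very simple function.

## 4 The second obstruction: Angles

### 4.1 Independence of angles

Undoing a real description can produce an angle from its sine, by integration. The next result makes precise the difficulty of going in the opposite direction.

**Definition 1** An *angle* of $f$ is a real function $\theta$ such that $e^{i\theta}$ is algebraic over $K_f$.

**Proposition 5** *Let $f\in\mathcal L_{\mathbb R}$. If angles $\theta_1,\dots,\theta_n$ of $f$ are linearly independent over $\mathbb Q$ modulo constants, then they are algebraically independent over $\mathbb C$.*

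For example, let $f=\sin x+\sin x^2$. Then $f''+f$ is a non-constant Laurent polynomial in $e^{ix^2}$ over $\mathbb C(x)$. So $x^2$ is an angle of $f$, and consequently $x$ is one too. These angles are algebraically dependent, and hence $f\notin\mathcal L_{\mathbb R}$.

The restriction to real descriptions is necessary. The function $\tan(\sqrt2\arctan x)$ has the angles $\arctan x$ and $\sqrt2\arctan x$, so it is not in $\mathcal L_{\mathbb R}$. It is in $\mathcal L_{\mathbb C}$ by Proposition 4, with $w=(1+if)/(1-if)$.

### 4.2 Linear oscillations

**Proposition 6** *Let $f=\sum_\lambda p_\lambda(x)e^{\lambda x}$ be a real function, where the sum is finite and the $p_\lambda$ are non-zero polynomials. If $f\in\mathcal L_{\mathbb R}$, then the frequencies $\operatorname{Im}\lambda$ are rational multiples of one number. A finite sum of real sinusoids is in $\mathcal L_{\mathbb R}$ if and only if it is periodic.*

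The periodic case uses patterns of unbounded degree. The next result needs only rational patterns, although it uses factoring with free centers.

**Proposition 7** *Every real solution of a homogeneous linear differential equation of order at most three with real constant coefficients is in $\mathcal L_{\mathbb R}$. This fails for order four.*

Thus a damped tone plus an exponential trend always has a description in $\mathcal L_{\mathbb R}$, while two incommensurable tones never do.

#### Remarks

Propositions 3–6 show that $\mathcal L$ is not closed under composition, multiplication or addition. Counterexamples are $\sin(e^x)$, $\arcsin x\cdot(1-x^2)^{-1/2}$ and $\sin x+\sin(\sqrt2\,x)$.

The second obstruction survives several natural additions to the transformation set: exponentiation, integration, and all locally invertible real algebraic changes of $(u,v)$. Undoing these adjoins, respectively, a real integral, nothing, or algebraic elements. The proof of Proposition 5 allows all three.

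## 5 Summary

Two properties of a function can rule out every description of it. Its error operator may fail to factor over its own differential field. For real descriptions, its angles may also satisfy a forbidden relation. In the enlarged languages, these tests settle the Riccati equations and the finite sums of sinusoids, and they locate the limit for real constant-coefficient equations at order three.

We do not claim that the tests are sufficient in general. In particular, we have not determined whether every sum of four real exponentials is expressible, or whether Proposition 7 holds when the center of $F$ must lie on the graph.

## Appendix

Write $k=\mathbb C(x)$. We work in the field $\mathcal F$ of quotients of analytic functions on a sufficiently small interval. Its constants are $\mathbb C$. Three standard facts are used.

**(A)** *Differentials* [1, 13]. Let $E\subseteq U$ be fields of characteristic zero closed under a derivation $\partial$. The module of Kähler differentials $\Omega(U/E)$ carries an additive operator
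$$\partial(a\,db)=(\partial a)\,db+a\,d(\partial b).$$
The differentials of a transcendence basis of $U/E$ form a basis of this module.

**(B)** *The Kolchin–Ostrowski theorem* [6]. Let $E\supseteq\mathbb C$ be a differential subfield of $\mathcal F$. If elements with derivatives in $E$ are algebraically dependent over $E$, then some non-trivial $\mathbb C$-linear combination of them lies in $E$.

**(C)** *Ax's theorem* [1]. If $g_1,\dots,g_n$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(g_1,\dots,g_n,e^{g_1},\dots,e^{g_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

The positive results use the following observation.

**Lemma 1** *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $v\notin\mathbb K(u)$. Sequences of $R$ and $F$ with parameters in $\mathbb K$ can replace $v$ by $v+b$, for $b\in\mathbb K$, or by $v+u$. If $\mathbb K=\mathbb C$, they can apply any invertible fractional linear map over $\mathbb C(u)$ to $v$.*

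PROOF: The transformation $F_{(a,0)}$ divides $v$ by $u-a$, and $R\circ F_{(a,0)}\circ R$ multiplies it by $u-a$. Following $F_{(a,-b)}$ by this multiplication adds $b$. The identity $v+u=u(v/u+1)$ gives the second replacement.

Over $\mathbb C$, translations and $R$ generate $PGL_2(\mathbb C)$, so we can also multiply by non-zero constants. We can therefore multiply by any non-zero $r\in\mathbb C(u)$, and add it using $v+r=r(v/r+1)$. Together with $R$, these maps generate $PGL_2(\mathbb C(u))$. $\square$

**Proposition 1** *(The two views of $W$.)*

PROOF: Let the successive pairs be $(u_0,v_0)=(x,f),\dots,(u_N,v_N)$. Put $W_0=\mathbb C(u_N,v_N)$. The pattern makes this a finite extension of $\mathbb C(t)$, so it is closed under $d/dt$.

Adjoin the earlier pairs in reverse order. Undoing $Inv$, $R$ or $F$ adds nothing. Undoing $D$ adjoins $v_{j-1}$ with $\dot v_{j-1}=v_j\dot u_j$. Undoing $L$ adjoins $v_{j-1}$ with $\dot v_{j-1}/v_{j-1}=\dot v_j$. Closure under $d/dt$ is preserved at each step, which proves part 1.

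Since $x\in W$ and $g'=\dot g/\dot x$, the field $W$ is closed under $d/dx$ and contains $K_f$. Now start from $K_f$ and adjoin the pairs in forward order. Inductively, the current field is closed under $d/dx$, so only $L$ can add an element. That element has derivative $v'/v$ in the current field. $\square$

**Proposition 2** *(Factorization of the error operator.)*

PROOF: Put $K=K_f$. Since $K\subseteq W$, it has finite transcendence degree over $k$, so $\Lambda_f$ is defined.

Call a finite-dimensional differential module *unipotent* if it has a full flag of submodules in which each successive quotient is spanned by an element $e$ with $\partial e=0$. Submodules and quotients of a unipotent module are unipotent, as one sees by intersecting or projecting the flag.

*Step 1: $\Omega(W/k)$ is unipotent.* For $g\in W$, put
$$[g]=dg-\dot g\,dt.$$
This represents the error in $g$ at a fixed value of $t$. The map $g\mapsto[g]$ is a $\mathbb C$-linear derivation that kills $t$, and hence kills $W_0$. Since $[x]=-\dot x\,dt$ and $\dot x\ne0$, the elements $[g]$ span $\Omega(W/k)$. Using $g'=t'\dot g$, we obtain
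$$\partial[g]=d(t'\dot g)-t'\ddot g\,dt-\dot g\,d(t')=t'[\dot g].$$

Consequently the $W$-span $M_j$ of $[W_j]$ is a submodule, with $M_0=0$ and $M_q=\Omega(W/k)$. According to the type of $s_j$, put $e_j=[s_j]$ or $e_j=[s_j]/s_j$. Then $M_j=M_{j-1}+We_j$. Moreover, $\partial e_j$ equals $t'[\dot s_j]$ or $t'[\dot s_j/s_j]$ respectively, and so lies in $M_{j-1}$. Deleting repetitions gives the required flag.

By (A), $W\otimes_K\Omega(K/k)$ embeds in $\Omega(W/k)$, so it too is unipotent.

*Step 2: $\Omega(K/k)$ is unipotent.* By part 2 of Proposition 1, it is enough to prove the following. If $M$ is a differential module over $E$, $\ell'\in E$, and $E(\ell)\otimes_E M$ is unipotent, then $M$ is unipotent.

We may assume that $M\ne0$ and $\ell\notin E$. By (B), $\ell$ is transcendental over $E$. In a basis of $M$, a non-zero element killed by $\partial$ is a vector $\mathbf m$ over $E(\ell)$ satisfying $\mathbf m'=A\mathbf m$, where the matrix $A$ has entries in $E$.

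Suppose that $\mathbf m$ has a pole of order $\nu\ge1$ at a monic irreducible $p\in E[\ell]$. The polynomial $p'$ is non-zero, because $p\notin\mathbb C$, and it has smaller degree than $p$. So $\mathbf m'$ has a pole of order $\nu+1$, which $A\mathbf m$ cannot have.

Thus $\mathbf m$ is a polynomial in $\ell$. Its leading coefficient satisfies the same equation, and gives a non-zero $e\in M$ with $\partial e=0$. Induction on the dimension, applied to $M/Ee$, proves the claim.

*Step 3: Factorization.* Put $\omega=df$. The module $M=\Omega(K/k)$ has basis $\omega,\partial\omega,\dots,\partial^{n-1}\omega$. Applying $d$ to $Q(f,\dots,f^{(n)})=0$ gives $\Lambda_f\omega=0$.

Choose a submodule $M^-$ of codimension one whose quotient is spanned by an element $e$ with $\partial e=0$. The image of $\omega$ is non-zero, so it equals $e/a_0$ for some non-zero $a_0\in K$. Then $\omega_1=\partial(a_0\omega)$ lies in $M^-$. Comparing orders shows that $\omega_1,\dots,\partial^{n-2}\omega_1$ is a basis of $M^-$.

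Repeating the argument in $M^-$ gives non-zero $a_j\in K$ such that $\partial a_{n-1}\cdots\partial a_0$ kills $\omega$. No non-zero operator of order less than $n$ kills $\omega$, so $\Lambda_f$ is a multiple of this operator by some $a_n\in K$.

Finally, suppose that $\Lambda_f\eta=0$, with $\eta\neq0$ and $\eta'/\eta\in K$. Put $\eta_0=a_0\eta$ and $\eta_j=a_j\eta_{j-1}'$. Each $\eta_j$ belongs to $K\eta$, and $\eta_n=0$. The last non-zero $\eta_j$ is therefore a constant, which gives $\eta\in K$. $\square$

**Proposition 3** *(Inexpressible sines.)*

PROOF: Put $H=G(g')$, $z=e^{ig}$ and $f=(z-z^{-1})/2i$. Then $H(z)$ is a differential field containing $K_f$. The element $z$ is transcendental over $H$, and hence so is $f$. Suppose that $f\in\mathcal L_{\mathbb C}$.

The $H$-linear derivation $\xi$ with $\xi z=iz$ commutes with $\partial$. Applying it to $Q(f,\dots,f^{(n)})=0$ shows that
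$$\eta=\xi f=(z+z^{-1})/2$$
satisfies $\Lambda_f\eta=0$. Since $\eta^2=1-f^2$, we have $\eta'/\eta\in K_f$. Proposition 2 gives $\eta\in K_f$.

Because $g'\notin G$, there is an automorphism $\sigma$ of $H(z)$ over $G$ with $\sigma g'=-g'$ and $\sigma z=-1/z$. It commutes with $\partial$: this is automatic on the algebraic extension $H$, and
$$\sigma(z')=ig'/z=(\sigma z)'.$$
It fixes $x$ and $f$, and hence all of $K_f$. But $\sigma\eta=-\eta$, a contradiction.

For the examples, take $g=e^x$, $\sin x$ and $\sqrt x+\pi/2$. The field $G$ is contained in $k(e^{2x})$, $k(e^{2ix})$ and $k$ respectively, and in no case does that field contain $g'$. The transcendence of $e^{ig}$ follows from (C), applied to $(x,ie^x)$, $(ix,i\sin x)$ and $i\sqrt x$ respectively. $\square$

**Proposition 4** *(Riccati equations.)*

PROOF: Here $K_f=k(f)$ and $\Lambda_f=\partial-(r_1+2r_2f)$. If (1) holds, Proposition 2 supplies the solution $1/a_0$, giving (2). If (3) holds, Lemma 1 takes $(x,f)$ to $(x,w)$. Then $D$ or $D\circ L$ produces a rational function, giving (1).

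It remains to derive (3) from (2). The cases below parallel those of Kovacic's analysis of second-order linear equations [7].

Let $\bar k$ be an algebraic closure of $k$. The field $\bar k(f)$ is algebraic over $k(f)$, so its constants are still $\mathbb C$. Regard it as the function field of a projective line over $\bar k$. Every fractional linear coordinate $w$ on this line satisfies an equation
$$w'=\rho_0+\rho_1w+\rho_2w^2,\qquad \rho_j\in\bar k.$$
Call a point *invariant* if $\rho_0=0$ for a coordinate vanishing there. This does not depend on the coordinate, since it says that $\partial$ preserves the maximal ideal of the point. A finite point $f=p$ is invariant exactly when $p$ solves the Riccati equation. The point at infinity is invariant exactly when $r_2=0$.

If $w=0$ and $w=\infty$ are invariant, then $w'=\rho_1w$. A third invariant point, placed at $w=1$, would give $w'=0$. This is impossible, so there are at most two invariant points.

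Let $\eta\in k(f)$ be the solution in (2), and let $\xi$ be the $\bar k$-linear derivation with $\xi f=\eta$. The equation $\Lambda_f\eta=0$ says that $\xi$ commutes with $\partial$. As a vector field on the line, $\xi$ has a divisor of degree two, which is stable under $\operatorname{Gal}(\bar k/k)$.

Every point in this divisor is invariant. To see this, let $w$ vanish at the point and write $\xi w=cw^m+\cdots$, with $c\neq0$ and $m\ne0$. The coefficient of $w^{m-1}$ in $(\xi w)'$ is $mc\rho_0$. On the other hand, $\xi(w')=(\rho_1+2\rho_2w)\xi w$ has order at least $m$. Hence $\rho_0=0$.

The support of the divisor therefore consists of one or two points, and there are three cases.

*One point.* It is defined over $k$. Choose a coordinate $w$ over $k$ with its pole there. Then $\xi w$ is a non-zero element of $k$, and after rescaling, $\xi w=1$. Hence $\xi(w')=0$, so $w'\in k$.

*Two points defined over $k$.* Placing them at $w=0$ and $w=\infty$ gives $w'/w\in k$.

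*Two conjugate points $p_1,p_2$.* Their multiplicities are equal, so both are one. For $w=(f-p_1)/(f-p_2)$, we then have $\xi w=cw$ and $w'=\rho_1w$, with $c\neq0$. Commutation gives $c'=0$, so $c\in\mathbb C$. A Galois automorphism exchanging the points sends $w$ to $1/w$ and commutes with $\xi$. It follows that $\xi(1/w)=c/w$, whereas the quotient rule gives $-c/w$. This case cannot occur, and (3) is proved.

Now let $r_2=0$, so that infinity is invariant, and assume (2). If the divisor of $\xi$ is supported at infinity, then $\eta\in k$. Otherwise it contains a finite invariant point. That point is unique, so it is a rational solution of the equation. Conversely, a non-zero rational homogeneous solution $\eta$ gives (3) with $w=f/\eta$, and a rational solution $p$ gives (3) with $w=f-p$. $\square$

**Proposition 5** *(Independence of angles.)*

PROOF: Fix a real description, and use the derivation $d/dt$ throughout. Call a field $E$ with $\mathbb C\subseteq E\subseteq\mathcal F$ *admissible* if it is algebraically closed in $\mathcal F$ and stable under $d/dt$ and complex conjugation.

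Suppose that $s\notin E$ is real and that $\dot s$ or $\dot s/s$ lies in $E$. Then the algebraic closure $E^+$ of $E(s)$ in $\mathcal F$ is again admissible. Call this a *real step*.

Let $A$ be the $\mathbb Q$-span of $\theta_1,\dots,\theta_n$, and put
$$A(E)=\{\theta\in A: e^{i\theta}\in E\}.$$
For admissible $E$, this is a $\mathbb Q$-subspace whose elements have derivatives in $E$. By hypothesis, $A(\mathbb C)=0$.

*Claim.* Let $E^+/E$ be a real step, and let $\phi_1,\dots,\phi_m\in A(E^+)$ be linearly independent over $\mathbb Q$ modulo $A(E)$. If
$$\sum_j c_j\dot\phi_j-\dot h\in E,\qquad c_j\in\mathbb C,\quad h\in E^+,$$
then every $c_j$ is zero.

Suppose otherwise. Expand the $c_j$ in a basis of their $\mathbb Q$-span and regroup the terms. The coefficient matrix has full rank, so the regrouped angles remain independent modulo $A(E)$. We may thus assume that $m\geq1$ and that the $c_j$ are linearly independent over $\mathbb Q$.

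Put $z_j=e^{i\phi_j}$, so that $z_j\notin E$. The field $U=E(s,h,z_1,\dots,z_m)$ is finite over $E(s)$, and hence is closed under $d/dt$. It is a function field in one variable in which $E$ is algebraically closed. In the one-dimensional space $\Omega(U/E)$, consider
$$\omega=\sum_j c_j\frac{dz_j}{z_j}-i\,dh,\qquad\qquad \omega_0=ds\ \text{ or }\ \frac{ds}{s},$$
where $\omega_0$ is chosen according to the type of $s$. The operator in (A) kills both forms. Since $\omega_0\ne0$, it follows that $\omega=c\,\omega_0$ with $c\in\mathbb C$.

Take residues at each place $p$ of $U/E$. If $\omega_0=ds$, we obtain $\sum_j c_j\operatorname{ord}_pz_j=0$. All these orders must vanish, so $z_j\in E$, a contradiction.

If $\omega_0=ds/s$, we obtain
$$\sum_j c_j\operatorname{ord}_pz_j=c\operatorname{ord}_ps.$$
Choose a place at which $s$ has order $\nu>0$, and let $n_j$ be the order of $z_j$ there. Then $c\nu=\sum_j c_jn_j$, and so
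$$\sum_j c_j\operatorname{ord}_p(z_j^\nu s^{-n_j})=0$$
for every $p$. Consequently $z_1^\nu=as^{n_1}$ for some $a\in E$. Multiplying by the complex conjugate gives $1=a\bar a\,s^{2n_1}$. Since $s$ is transcendental over $E$, we have $n_1=0$. Again $z_1\in E$, and the claim is proved.

*Construction of a tower.* Start with $E=\mathbb C$ and $B=0$, and repeatedly apply the first available rule:

1. If some $\theta\in A(E)$ is not in $E$, take a real step with $s=\theta$, and replace $B$ by $B+\mathbb Q\theta$.
2. Otherwise, take a real step with the first of $t,s_1,\dots,s_q$ that is not in $E$, leaving $B$ unchanged.

Rule 2 gives a real step by Proposition 1. The process terminates because the list is finite and each use of rule 1 increases the dimension of $A\cap E$. At every stage, $B\subseteq A(E)\cap E$. We show that the following property also persists:

$(*)$ A basis of a complement of $B$ in $A(E)$ is algebraically independent over $E$.

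This property does not depend on the choice of complement or basis, and it holds initially.

Consider a step from $(E,B)$ to $(E^+,B^+)$. Let $\psi_1,\dots,\psi_r$ be a basis of a complement of $B^+$ in $A(E)$. These functions are algebraically independent over $E^+$. Under rule 1, this is because $(*)$ makes $\theta,\psi_1,\dots,\psi_r$ algebraically independent over $E$. Under rule 2, we have $A(E)\subseteq E$, so $(*)$ forces $r=0$.

Let $\phi_1,\dots,\phi_m$ be a basis of a complement of $A(E)$ in $A(E^+)$. If $(*)$ failed for $(E^+,B^+)$, then (B) would give a non-trivial relation
$$\sum_j c_j\phi_j+\sum_l b_l\psi_l=h\in E^+,\qquad c_j,b_l\in\mathbb C.$$
Differentiate this relation. Since $\dot\psi_l\in E$, the claim gives $c_j=0$ for all $j$. The independence of the $\psi_l$ then gives $b_l=0$ for all $l$, a contradiction.

When the process stops, $E\supseteq W\supseteq K_f$. Hence $A(E)=A$, and $A\subseteq E$ because rule 1 no longer applies. Property $(*)$ forces $B=A$, so rule 1 was used $n$ times. Each angle adjoined by that rule was transcendental over a field containing the earlier ones. Therefore $\mathbb C(\theta_1,\dots,\theta_n)$ has transcendence degree $n$. $\square$

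**Proposition 6** *(Frequencies must be commensurable.)*

PROOF: Fix $\lambda$. A product of operators $\partial-\mu$, with $\mu\ne\lambda$, kills the other terms of $f$ and leaves a non-zero polynomial times $e^{\lambda x}$. Thus $e^{\lambda x}\in K_f$. Since $f$ is real, $e^{\bar\lambda x}\in K_f$ as well. Taking their quotient shows that $(\operatorname{Im}\lambda)x$ is an angle of $f$. Any two such angles are algebraically dependent, so Proposition 5 makes their frequencies linearly dependent over $\mathbb Q$.

For a finite sum of sinusoids, this condition is equivalent to periodicity. Conversely, if such a sum is periodic and non-constant, then $f$ and $f'$ are Laurent polynomials in a single exponential $e^{i\mu x}$. They therefore satisfy a non-zero polynomial relation, which can be taken to be real. The sequence $R\circ D\circ Inv$ produces the pair $(f,f')$, and this relation is the pattern. $\square$

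**Proposition 7** *(Order three is the limit.)*

PROOF: An equation of lower order can be raised to order three by differentiation. Write its characteristic polynomial as $(X-\lambda)\chi(X)$, where $\lambda$ is real and $\chi$ is a real monic quadratic.

In the construction below, we stop as soon as the second component of the current pair is a rational function of the first. This ensures that each step taken is defined and that Lemma 1 applies.

Put $\rho=f'/f$. The sequence $D\circ L$ gives $(x,\rho)$, after which $R\circ D\circ Inv$ gives $(\rho,\rho')$. Define
$$w=f'-\lambda f=(\rho-\lambda)f,\qquad \zeta=\frac{w'}{w}=\rho+\frac{\rho'}{\rho-\lambda},\qquad m=\frac fw=\frac1{\rho-\lambda}.$$
Applying $F_{(\lambda,0)}$ gives $(\rho,\zeta-\rho)$, and Lemma 1 converts this to $(\rho,\zeta)$. Then $Inv$, subtraction of $\lambda$, and $R$ give $(\zeta,m)$.

Since $\chi(\partial)w=0$, we have $\zeta'=-\chi(\zeta)$. Direct differentiation gives $m'=1+(\lambda-\zeta)m$. Writing $m_j=d^jm/d\zeta^j$, we obtain
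$$\chi(\zeta)m_1+(\lambda-\zeta)m+1=0.$$
Differentiate twice with respect to $\zeta$. The terms in $m_1$ cancel because $\chi$ is a monic quadratic, leaving
$$\chi(\zeta)m_3+\Bigl(2\frac{d\chi}{d\zeta}+\lambda-\zeta\Bigr)m_2=0.$$
Two applications of $D$ give $(\zeta,m_2)$. Either $m_2=0$, or $D\circ L$ produces $(\zeta,m_3/m_2)$, whose second component is rational in $\zeta$.

Finally, $\sin x+\sin(\sqrt2\,x)$ solves $y''''+3y''+2y=0$ and is not in $\mathcal L_{\mathbb R}$ by Proposition 6. $\square$
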